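# HOW MANY PARAMETERS CAN DP-SGD FREEZE FOR FREE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random freeze keeps $k$ randomly chosen coordinates out of $d$ in each gradient, and then clips and perturbs what remains. Its existing analyses compare upper bounds, which cannot show whether it does better or worse than DP-SGD. We compare the actual large-sample errors of the two methods on the same data and at the same privacy budget, each with its best clipping bound. We consider strongly convex objectives with additive, symmetric gradient deviations that are not dominated by one direction. The worst-case ratio of the errors is asymptotically $\max\{1,\,65d^2/(8k^3)\}$. Freezing therefore costs nothing, for every such distribution, until only about $2.01\,d^{2/3}$ parameters remain active, and this threshold is sharp. Above the threshold, freezing can reduce the error by a factor of order $d$.

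## 1 INTRODUCTION

Differentially private stochastic gradient descent (DP-SGD) clips each example's gradient and adds Gaussian noise to every coordinate (Abadi et al., 2016). Zhu & Blaschko (2021) found that a large random fraction of the coordinates can be dropped before clipping, with equal or better accuracy. They call the method *random freeze* and explain it as a trade between lost signal and avoided noise. We ask how many parameters can be frozen before there is *any* gradient distribution on which this trade is a loss.

Let $2\le k\le d$ and $p=k/d$, so the freeze rate is $r=1-p$. Let $S$ be a uniformly random $k$-subset of the coordinates, $I_S$ the projection onto them, and $x_S=I_Sx$. Put $\psi_C(x)=x/\max(C,\|x\|)$. With a full batch of $n$ examples, random freeze iterates

$$w_{t+1}=w_t-\frac{\gamma C}{n}\Big(\sum_{i=1}^n\psi_C\big((g_{t,i})_{S_t}\big)+\sigma\,(z_t)_{S_t}\Big),\qquad z_t\sim\mathcal N(0,I),\tag{1}$$

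with independent masks $S_t$. The case $k=d$ is DP-SGD. For every $k$ and $C$, a run of $T$ steps satisfies $\nu$-Gaussian differential privacy with $\nu=\sqrt T/\sigma$ (Dong et al., 2022). Here neighbors differ by adding or removing an example, and the normalizer $n$ is public.

Like Zhu & Blaschko, we write $g_{t,i}=\nabla\mathcal L(w_t)+\xi^{(i)}$. We take the deviations $\xi^{(i)}$ to be independent of $w_t$, with a law of the following kind.

**Definition 1.** *The law of $\xi\in\mathbb R^d$ is admissible if $\xi$ and $-\xi$ have the same law, almost surely no entry of $\xi$ is zero, and*

$$h:=\mathbb E\|\xi\|^{-1}<\infty,\qquad \Sigma:=\frac1h\,\mathbb E\frac{\xi\xi^\top}{\|\xi\|^3}\preceq\frac12I.$$

Since $\operatorname{Tr}\Sigma=1$, the last condition says that no direction carries more than half of the total weight. The entries of $\xi$ may be dependent and arbitrarily heavy-tailed.

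Dividing the step in (1) by $\gamma C\sqrt p$ makes its noise covariance the same for all $k$ and $C$. The mean signal at true gradient $v$, and its slope at $v=0$, become

$$F_{k,C}(v)=p^{-1/2}\,\mathbb E\,\psi_C\big((v+\xi)_S\big),\qquad H_{k,C}=p^{-1/2}\,\mathbb E\big[I_SJ_C(\xi_S)I_S\big].\tag{2}$$

Here $J_C(x)=I/C$ if $\|x\|\le C$, and otherwise $J_C(x)=J_0(x):=(I-xx^\top/\|x\|^2)/\|x\|$.

Call $C$ *regular* if $\Pr(|\,\|\xi_S\|-C|\le t)=O(t)$ for each fixed $S$. Almost every $C$ is regular, because distribution functions are differentiable almost everywhere. Section 2.1 shows that the error of (1), with averaged iterates and the best clipping bound, is proportional to

$$V_k:=\inf_{C\text{ regular}}\operatorname{Tr}H_{k,C}^{-2},$$

where the trace is infinite for singular $H_{k,C}$. Our main result is the following.

**Theorem 1.** *As $k\to\infty$, uniformly in $d\ge k$,*

$$\sup_{\text{admissible laws}}\frac{V_k}{V_d}=\big(1+O(k^{-1/5})\big)\max\Big\{1,\ \frac{65\,d^2}{8\,k^3}\Big\}.\tag{3}$$

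The transition occurs at $k=\tfrac12\sqrt[3]{65}\;d^{2/3}\approx2.01\,d^{2/3}$. In particular, the freeze rate can tend to one at no asymptotic cost. The proof is assembled in Appendix C.

### 1.1 RELATED WORKS

The closest works are Zhu & Blaschko (2021) and its journal version (2023), which build on the symmetric-noise analysis of Chen et al. (2020). They bound the convergence rate using a factor $\kappa\ge1-r$. At $\kappa=1-r$, the noise term in their bound is unchanged and the other terms grow by $1/(1-r)$. The journal version also observes that masking lets the surviving coordinates pass through clipping with larger magnitude. We quantify this effect.

Zhang & Xie (2026) give a one-step criterion and a projected stationarity bound for learned masks. Mangold et al. (2022) and Maranjyan et al. (2024) prove utility bounds for private coordinate methods under coordinate-wise or block-wise regularity. Chen et al. (2023) show that independent masks for each client preserve the worst-case rate of private mean estimation. These results do not compare a masked method with optimally clipped DP-SGD on each individual distribution.

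Our criterion is a worst-case asymptotic relative efficiency, an idea due to Hodges & Lehmann (1956). The error formula follows the averaging argument of Polyak & Juditsky (1992), and Xia et al. (2025) give limit laws for averaged DP-SGD without masks. For $k=d$ and $C\to0$, the matrix in (2) is the Hessian of the geometric median objective (Cardot et al., 2013). Minsker & Strawn (2023) analyze that median through quantities close to $h$ and $\Sigma$. We also use the idea behind CountSketch (Charikar et al., 2002), that a small random set usually misses the largest entries of a vector.

### 1.2 OUR CONTRIBUTION

We determine the worst-case cost of random freeze, including its leading constant. The upper bound comes from an inequality for each distribution, which identifies the part of the gradient energy that freezing affects. We also exhibit distributions on which random freeze beats DP-SGD at every clipping bound. Finally, for small clipping bounds, we address the comparison between masking first and clipping first that Zhu & Blaschko (2021, Appendix G) leave open.

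## 2 ANALYSIS OF RANDOM FREEZE AT EQUAL PRIVACY

### 2.1 EXACT ERROR OF DP-SGD WITH RANDOM FREEZE

Let the dataset consist of the first $n/2$ terms of an i.i.d. admissible sequence, together with their negatives. Then $\mathcal L$ is the empirical objective.

**Theorem 2.** *Let $\mathcal L$ be strongly convex and $G$-smooth, with Lipschitz Hessian. Fix $w_0$, $\nu>0$ and a regular $C$ with $H_{k,C}\succ0$. Run (1) with $T=\lfloor\sqrt n\rfloor$, $\gamma=1/\log n$ and $\sigma=\sqrt T/\nu$. Let $\bar w$ be the average of $w_t$ over $\lceil\log^3n\rceil\le t<T$. For almost every data sequence,*

$$\lim_{n\to\infty}n^2\nu^2\,\mathbb E\|\nabla\mathcal L(\bar w)\|^2=\operatorname{Tr}H_{k,C}^{-2}.\tag{4}$$

Appendix A contains the proof. The limit does not depend on the Hessian of $\mathcal L$.

The baseline is easy to evaluate. Since $J_C(x)\preceq I/\|x\|$, we have $H_{d,C}\preceq hI$ for every $C$. Also $H_{d,C}\to h(I-\Sigma)$ as $C\to0$. Using $(1-x)^{-2}\le1+6x$ on $[0,\frac12]$, we obtain

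$$d\le h^2V_d\le d+6.\tag{5}$$

### 2.2 TRADE-OFF BETWEEN LARGE AND SMALL GRADIENT ENTRIES

Write $\theta=\xi/\|\xi\|$ and $\tilde{\mathbb E}X=\mathbb E[X/\|\xi\|]/h$. This is an expectation under a reweighted law, and $\Sigma=\tilde{\mathbb E}\theta\theta^\top$.

**Theorem 3.** *Every admissible law satisfies the following.*

*(a) For all $2\le k\le d$,*

$$\frac{V_k}{V_d}\le1+\frac{40}{d\,p^4}.\tag{6}$$

*(b) Suppose $k\ge10^5$ and $s:=\lfloor d/k^{6/5}\rfloor\ge4$. Let $e(\theta)$ be the sum of the $s$ largest squared entries of $\theta$, and let $\bar e=\tilde{\mathbb E}e(\theta)$. Then, with an absolute implied constant,*

$$\frac{V_k}{V_d}\le(1-\bar e)+\bar e\,\frac{65\,d^2}{8\,k^3}+O(k^{-1/5})\Big(1+\frac{d^2}{k^3}\Big).\tag{7}$$

The proof is in Appendix B. Part (a) is useful at moderate sizes. For $d=550{,}000$ and $r=0.7$, the values used by Zhu & Blaschko, it bounds the loss by 1%.

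Part (b) explains the threshold. Compared with (5), random freeze still pays $d$ for each unit of energy in the small entries. For each unit in the large entries it pays at most about $65/(8p^3)$. Most masks miss the large entries, so these no longer shrink the other coordinates during clipping. However, normalizing a masked gradient dominated by one entry leaves essentially only the sign of that entry. In the worst case, its magnitude is visible only when a second large entry is also active. This has probability about $p^2$, which gives slope of order $p^{3/2}$ and error of order $p^{-3}$.

### 2.3 GRADIENT DISTRIBUTIONS THAT LOSE AND GAIN

**Theorem 4.** *Let $d\ge3$ and $2\le k\le d$.*

*(a) Some admissible law has $V_k\ge V_d$.*

*(b) Along some sequence of admissible laws, $\liminf h^2V_k\ge\frac{65}{8}p^{-3}$. If $k\le d-3$, the same sequence has $\limsup h^2V_k\le36p^{-3}$.*

*(c) Let the entries of $\xi$ be i.i.d. symmetric $\alpha$-stable, with $0<\alpha\le2$. If $d\to\infty$ and $k/d\to1-r>0$, then $V_k/V_d\to(1-r)^{2/\alpha-1}$.*

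Appendix C gives the constructions. The laws in (b) have two dominant entries. They are the worst case below the threshold. At a fixed freeze rate, the same laws make random freeze better than DP-SGD by a factor of order $d$.

Part (c) uses the gradient noise model of Şimşekli et al. (2019). Freezing is asymptotically neutral for Gaussian entries and strictly helpful for every $\alpha<2$.

## 3 COMPARISON WITH VARIANTS

### 3.1 RANDOM FREEZE VS. POSTERIOR RANDOM FREEZE

Posterior random freeze clips first and masks afterwards. Under the normalization of (2), its mean signal is exactly $\sqrt p\,F_{d,C}$. The next comparison needs neither symmetry nor a small true gradient.

**Proposition 1.** *Let $\xi$ have any law, and let $v$ be uniform on a sphere centered at the origin. Then*

$$\liminf_{C\to0}\mathbb E\langle v,F_{k,C}(v)\rangle\ge\Big(1-\frac1k\Big)\sup_{C>0}\mathbb E\langle v,F_{d,C}(v)\rangle.$$

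*Proof.* Let $\rho$ be the radius, let $v'$ be uniform in the ball, and put $x=v'+\xi$. For Lipschitz $F$, the divergence theorem gives $\mathbb E\langle v,F(v)\rangle=(\rho^2/d)\,\mathbb E\operatorname{div}F(v')$. For $F_{d,C}$, the mean divergence is at most $d\,\mathbb E\|x\|^{-1}$. For $F_{k,C}$, it is at least $p^{-1/2}(k-1)\mathbb E[\mathbf 1_{\|x_S\|>C}/\|x_S\|]$. By monotone convergence and Jensen's inequality, the limit of this bound is at least $(k-1)p^{-1}\mathbb E\|x\|^{-1}$. □

On average over directions, masking first thus gives at least $(1-1/k)/\sqrt p$ times the descent of clipping first. In a single direction the order can reverse. For the laws of Theorem 4(b) and small $C$, the slope along the first coordinate is asymptotically at most $hp^{3/2}/2$ with masking first, and $h\sqrt p/2$ with clipping first.

### 3.2 AVERAGED DP-SGD VS. OTHER OPTIMIZERS

Near the optimum, momentum and changing clipping bounds cannot improve on the lower bound in (5).

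**Proposition 2.** *Take the data of Theorem 2 and $\mathcal L(w)=\frac12\|w-a\|^2$, with $a$ unknown in the cube $[-n^{-1/2},n^{-1/2}]^d$. Suppose a method sees only unmasked, clipped, noisy full-batch gradients. It may adaptively choose query points in this cube and clipping bounds above a fixed $C_0>0$. Its noise multipliers are preset, with $\sum_t\sigma_t^{-2}\le\nu^2$. For almost every data sequence, its output satisfies*

$$\liminf_{n\to\infty}\ \sup_a\ n^2\nu^2\,\mathbb E\|\hat w-a\|^2\ge d/h^2.$$

*Proof.* Divide observation $t$ by its clipping bound. Given the past, it is Gaussian with covariance $\sigma_t^2I/n^2$. Its mean is Lipschitz in $a$, with constant at most

$$\frac1n\sum_i\max\big(C_0,\ \|\xi^{(i)}\|-2\sqrt{d/n}\big)^{-1}\le h+o(1).$$

The total Fisher information about each coordinate of $a$ is therefore at most $n^2\nu^2(h^2+o(1))$. Give the coordinates independent cosine-squared priors, each with Fisher information $\pi^2n$. The van Trees inequality (Gill & Levit, 1995) bounds the Bayes risk of each coordinate below by the reciprocal of the sum of these two quantities. Summing over coordinates gives the claim. □

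## 4 DISCUSSION AND CONCLUSIONS

In the model studied here, random freeze asymptotically matches optimally clipped DP-SGD until about $2.01\,d^{2/3}$ parameters remain active, and it can do much better. The guarantee holds for all sufficiently small regular clipping bounds.

The error formula is a large-sample limit at fixed dimension, with full batches and deviations that do not depend on the parameters. It does not by itself predict the accuracy of neural networks. The constant $65/8$ is specific to the value $\frac12$ in Definition 1.

Symmetry cannot simply be dropped. Let $\xi$ be a uniformly random basis vector minus $\mathbf 1/d$. Then $F_{d,C}(0)=0$ for all $C$. For $2\le k<d$ and small $C$, however,

$$\sqrt p\,\langle\mathbf 1,F_{k,C}(0)\rangle=(1-p)\Big(\frac{p}{\sqrt{1-2/d+k/d^2}}-\sqrt k\Big)<0.$$

Freezing can therefore introduce a bias where DP-SGD has none. We leave open how to balance this bias against the gains found here.

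## A THE ERROR OF AVERAGED RANDOM FREEZE

*Proof of Theorem 2.* Constants here may depend on everything except $n$ and $t$, and $n$ is large. Put

$$f_S(v)=\frac1n\sum_i\psi_C\big((v+\xi^{(i)})_S\big),\qquad H_S=\mathbb E_\xi\big[I_SJ_C(\xi_S)I_S\big].$$

Write $H=H_{k,C}$, $v_t=\nabla\mathcal L(w_t)$ and $\tau=\sigma/n\asymp n^{-3/4}$. Then $\mathbb E_SH_S=\sqrt pH$, and $f_S(0)=0$ because the data are symmetric.

*Linearization.* Almost surely, for all $S$ and $v$,

$$\|f_S(v)-H_Sv\|=O\big(\|v\|^2+n^{-1/3}\|v\|\big).\tag{8}$$

To see this, expand each summand at $v=0$. If $|\,\|\xi^{(i)}_S\|-C|>\|v\|$, the segment avoids the clipping sphere and the remainder is $O(\|v\|^2)$. Otherwise the remainder is at most $2\|v\|/C$. By regularity and the Dvoretzky–Kiefer–Wolfowitz inequality, the latter examples form a fraction $O(\|v\|+n^{-1/3})$. By Hoeffding's inequality, the empirical mean of $I_SJ_CI_S$ is within $O(n^{-1/3})$ of $H_S$. Both failure probabilities are summable in $n$, so Borel–Cantelli gives (8).

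*Moment bounds.* The map $f_S$ is the gradient of a convex, $(1/C)$-smooth function. It is therefore monotone and satisfies $C\|f_S(v)\|^2\le\langle v,f_S(v)\rangle$. For $\gamma\le1/G$ and $v=\nabla\mathcal L(w)$, the noiseless step $w^+=w-\gamma Cf_S(v)$ obeys

$$\mathcal L(w^+)\le\mathcal L(w)-\tfrac{\gamma C}{2}\langle v,f_S(v)\rangle.$$

By (8) near zero, and by monotonicity along rays elsewhere, $\langle v,\mathbb E_Sf_S(v)\rangle\ge c\min(\|v\|^2,\|v\|)$ for some $c>0$.

Let $D=(\mathcal L-\min\mathcal L)^{1/2}$ and $D_t=D(w_t)$. The function $D$ is Lipschitz, and it is comparable to both $\|\nabla\mathcal L\|$ and the distance to the minimizer. We always have $D(w^+)\le D(w)$. When $D(w)\le D_0+1$, after decreasing $c$,

$$\mathbb E_SD(w^+)^m\le(1-c\gamma)D(w)^m,\qquad m=2,4.$$

Moreover, $D_t\le D_0+Z$ with $Z=O(\tau)\sum_{u<T}\|z_u\|$, and $\mathbb EZ^{16}=O(n^{-4})$. The event $D_t>D_0+1$ forces $Z>1$, so it contributes $O(n^{-4})$ to the second and fourth moments of $D_t$.

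Now add the noise. Smoothness and its zero mean give the first bound below, and Minkowski's inequality gives the second:

$$\mathbb ED_{t+1}^2\le(1-c\gamma)\mathbb ED_t^2+O(\gamma^2\tau^2),\qquad \|D_{t+1}\|_{L^4}\le(1-c\gamma)^{1/4}\|D_t\|_{L^4}+O(\gamma\tau).$$

Hence, for $T_0:=\lceil\log^3n\rceil\le t\le T$,

$$\|D_t\|_{L^2}=O(\sqrt\gamma\,\tau),\qquad\|D_t\|_{L^4}=O(\tau).\tag{9}$$

*Averaging.* Let $N=T-T_0$, and let $\bar v$ be the average of $v_t$ over $T_0\le t<T$. Summing (1) over this range gives

$$\sqrt pH\bar v+\frac\tau N\sum_t(z_t)_{S_t}=\frac{w_{T_0}-w_T}{\gamma CN}-\frac1N\sum_t(H_{S_t}-\sqrt pH)v_t-\frac1N\sum_t\big(f_{S_t}(v_t)-H_{S_t}v_t\big).$$

The middle term on the right is an average of martingale differences. By (8) and (9), the three terms on the right have $L^2$ norms

$$O\big(\tau/(\gamma N)\big),\qquad O\big(\tau\sqrt{\gamma/N}\big),\qquad O(\tau^2+n^{-1/3}\tau).$$

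All three are $o(1/n)$. The noise term on the left has mean zero and covariance $(p\tau^2/N)I\sim p(n\nu)^{-2}I$. Thus $n^2\nu^2\mathbb E\|\bar v\|^2\to\operatorname{Tr}H^{-2}$.

Finally, expanding $\nabla\mathcal L$ at the minimizer and using (9) gives $\|\nabla\mathcal L(\bar w)-\bar v\|_{L^2}=O(\tau^2)=o(1/n)$. This proves (4). □

## B THE UPPER BOUND

Fix a unit vector $\theta$ with no zero entry, and define

$$A_\theta=p^{-1/2}\,\mathbb E_S\big[I_SJ_0(\theta_S)I_S\big].$$

Let $0=\mu_1\le\dots\le\mu_d$ be its eigenvalues. In the three lemmas, order the coordinates so that $a_j=\theta_j^2$ is nonincreasing, and put

$$y_j=\sum_{i\ge j}a_i,\qquad b_j=a_j+a_{j+1},\qquad\pi_2=\frac{k(k-1)}{d(d-1)}\in\big[(1-\tfrac1k)p^2,\ p^2\big].$$

**Lemma 1.** *Let $0\le s<d$ and $\beta\ge y_{s+1}$. There is a matrix $\Delta_\theta\succeq0$ with*

$$A_\theta\succeq\beta^{-1/2}\big((1-\tfrac32sp)I-\Delta_\theta\big),\qquad\operatorname{Tr}\Delta_\theta\le\frac{3+1/\beta}{2p}.$$

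*Proof.* Put $Y=\|\theta_S\|^2/(p\beta)$, $\omega=(3-Y)_+/2$ and $P_S=\theta_S\theta_S^\top/\|\theta_S\|^2$. The tangent line at $Y=1$ gives $Y^{-1/2}\ge\omega$. Therefore

$$A_\theta\succeq\beta^{-1/2}p^{-1}\,\mathbb E[\omega(I_S-P_S)].$$

The event $\mathcal E$ that $S$ misses $\{1,\dots,s\}$ has probability at least $1-sp$, and $\mathbb E[\mathbf 1_{\mathcal E}Y]\le1$. Hence

$$\mathbb E\omega\ge\tfrac12\mathbb E[\mathbf 1_{\mathcal E}(3-Y)]\ge1-\tfrac32sp.$$

The matrix $p^{-1}\mathbb E[\omega I_S]$ is diagonal, with entries $\mathbb E[\omega\mid j\in S]$. To sample $S$ given $j\in S$, draw $S$ and, if $j$ is absent, substitute it for a uniformly chosen member. This increases $Y$ by at most $a_j/(p\beta)$. Thus $\mathbb E[\omega\mid j\in S]\ge\mathbb E\omega-a_j/(2p\beta)$.

Take $\Delta_\theta=\operatorname{diag}(a_j)/(2p\beta)+p^{-1}\mathbb E[\omega P_S]$. The trace bound follows from $\omega\le3/2$. □

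**Lemma 2.** *With $W_{il}=\mathbb E[\|\theta_S\|^{-3}\mid i,l\in S]\ge1$,*

$$u^\top A_\theta u=\frac{\pi_2}{\sqrt p}\sum_{i<l}W_{il}\,(u_i\theta_l-u_l\theta_i)^2.\tag{10}$$

*If $j\le i<l$ and $(j-1)p<1$, then*

$$W_{il}\ge\big(1-(j-1)p\big)^{5/2}\,(a_i+a_l+py_j)^{-3/2}.\tag{11}$$

*Proof.* Lagrange's identity states that $\|u_S\|^2\|\theta_S\|^2-\langle u_S,\theta_S\rangle^2$ is the sum of $(u_i\theta_l-u_l\theta_i)^2$ over pairs in $S$. This gives (10).

Condition on $i,l\in S$. Every other index then belongs to $S$ with probability at most $p$. The event $\mathcal E$ that $S$ misses $\{1,\dots,j-1\}$ has probability at least $1-(j-1)p$, and $\mathbb E[\mathbf 1_{\mathcal E}\|\theta_S\|^2]\le a_i+a_l+py_j$. Jensen's inequality on $\mathcal E$ gives

$$W_{il}\ge\Pr(\mathcal E)^{5/2}\big(\mathbb E[\mathbf 1_{\mathcal E}\|\theta_S\|^2]\big)^{-3/2},$$

which proves (11). □

**Lemma 3.** *Suppose $\eta:=k^{-1/5}\le1/10$ and $s:=\lfloor\eta/p\rfloor\ge4$. Put $q=(1-\eta)^{7/2}p^{3/2}$ and $e=a_1+\dots+a_s$. Then, with an absolute implied constant,*

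$$A_\theta\succeq q\,(b_1+p)^{-3/2}(I-\theta\theta^\top),\tag{12}$$

$$\sum_{j\ge3}\mu_j^{-2}\le p^{-3}\Big(\frac{b_1}8+3(e-b_1)\Big)+d(1-e)+O(\eta)(d+p^{-3}).\tag{13}$$

*Proof.* The hypotheses give $p\le\eta/4$, $1/k\le\eta$ and $s\ge\eta/(2p)$.

Let $\Pi_j$ project onto the vectors supported on $\{j,\dots,d\}$ and orthogonal to $\theta$. It has rank $d-j$, and

$$\sum_{j\le i<l}(u_i\theta_l-u_l\theta_i)^2=y_j\|\Pi_ju\|^2.$$

For $j\le s$, Lemma 2 therefore gives $A_\theta\succeq qy_j(b_j+py_j)^{-3/2}\Pi_j$. The case $j=1$ is (12). By the Courant–Fischer theorem and $b_j\le y_j\le1$,

$$q^2\mu_{j+1}^{-2}\le\frac{(b_j+py_j)^3}{y_j^2}\le b_j\big((b_j/y_j)^2+6p\big)+p^3\qquad(j\le s).\tag{14}$$

*The third eigenvalue.* We claim that

$$q^2\mu_3^{-2}\le\frac{b_1}8+\frac74a_3+O(p).\tag{15}$$

If $a_2\le y_2/8$, then $b_2/y_2\le1/4$, and (15) follows from (14) and $b_2\le b_1$.

Otherwise $y_i\le9a_i$ for $i=1,2$. Test (10) on the subspace $u_1=u_2=0$, which has codimension two. Keep only the pairs with $i\le2<l$, and apply (11) with $j=i$. This gives

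$$\mu_3\ge q(1+9p)^{-3/2}\sum_{i=1,2}\frac{a_i}{(a_i+a_3)^{3/2}}.$$

Since $a_3\le a_i$, we have $(a_i+a_3)^3/a_i^2\le a_i+7a_3$. By convexity of $x^{-1/2}$, the sum is at least $2(b_1/2+7a_3)^{-1/2}$. This proves (15).

*Eigenvalues up to index $s$.* Add (14) for $3\le j<s$ to (15). Since $\sum_{j=3}^{s-1}b_j\le a_3+2(a_4+\dots+a_s)$,

$$\sum_{j=3}^s\mu_j^{-2}\le p^{-3}\Big(\frac{b_1}8+3(e-b_1)+O(\eta)\Big).\tag{16}$$

*The remaining eigenvalues.* For every $j\le s$, the first inequality in (14) gives

$$\Big(\frac q{\mu_{s+1}}\Big)^{2/3}\le\frac{2a_j+py_j}{y_j^{2/3}}\le6\big(y_j^{1/3}-y_{j+1}^{1/3}\big)+p.$$

Averaging over $j$ bounds the left side by $6/s+p\le13p/\eta$. Hence $\mu_j^{-2}=O(\eta^{-3})$ for all $j>s$.

Now apply Lemma 1 with $\beta=1-e+\eta$. The eigenvalues $\delta_1\ge\delta_2\ge\cdots$ of $\Delta_\theta$ sum to at most $1/(\eta p)$. At most $2/(\eta p)$ of them exceed $1/2$, and for such indices $j>s$ we use the bound just proved. For all other indices,

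$$\mu_j^{-2}\le\beta\big(1-\tfrac32\eta-\delta_j\big)^{-2}\le1-e+O(\eta+\delta_j).$$

Consequently,

$$\sum_{j>s}\mu_j^{-2}\le d(1-e)+O(\eta d+\eta^{-4}/p).$$

Since $\eta^{-4}/p=\eta d$, adding (16) proves (13). □

*Proof of Theorem 3.* For regular $C$, let $\chi$ be the indicator that every entry of $\xi$ exceeds $C$ in absolute value. On this event every masked deviation is clipped, so

$$H_{k,C}\succeq h\bar A,\qquad\bar A:=\tilde{\mathbb E}[\chi A_\theta].$$

Also $\tilde{\mathbb E}\chi\to1$ as $C\to0$. Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\bar A$. By (5),

$$\frac{V_k}{V_d}\le\frac1d\sum_j\lambda_j^{-2}.\tag{17}$$

(a) Use Lemma 1 with $s=0$ and $\beta=1$. The eigenvalues $\delta_1\ge\delta_2\ge\cdots$ of $\tilde{\mathbb E}\Delta_\theta$ sum to at most $2/p$. Equation (10) also gives $A_\theta\succeq\frac12p^{3/2}(I-\theta\theta^\top)$. With $x=p^{3/2}/4$ and $\Sigma\preceq I/2$, it follows that

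$$\liminf_{C\to0}\lambda_j\ge\max(x,1-\delta_j).$$

The chord of $(1-\delta)^{-2}$ over $[0,1-x]$ shows that, for every $\delta\ge0$,

$$\max(x,1-\delta)^{-2}\le1+\delta(1+x)/x^2\le1+20\delta/p^3.$$

Summing in (17) proves (6).

(b) Use the notation of Lemma 3, with $b_1$, $e$ and $\mu_j$ now functions of the random vector $\theta$. Choose $C$ so that $\tilde{\mathbb E}\chi\ge1-\eta$. Let $u$ be a unit eigenvector for $\lambda_1$. Admissibility gives

$$\tilde{\mathbb E}\big[\chi(1-\langle u,\theta\rangle^2)\big]\ge\tfrac12-\eta.$$

Let $t_1$ be the constant multiple of this integrand whose mean is exactly $\frac12-\eta$. Then $t_2:=\chi-t_1$ is nonnegative, and $\tilde{\mathbb E}t_2\ge\frac12$. Put $X=q(b_1+p)^{-3/2}$ and

$$x_1=\tilde{\mathbb E}[t_1X],\qquad x_2=\tilde{\mathbb E}[t_2X],\qquad x_j=\tilde{\mathbb E}[\chi\mu_j]\quad(j\ge3).$$

By (12), $x_1\le\lambda_1$ and $x_1+x_2\le\tilde{\mathbb E}[\chi\mu_2]$. The sum of the $j$ smallest eigenvalues is a concave function of a symmetric matrix. Hence $\sum_{i\le j}x_i\le\sum_{i\le j}\lambda_i$ for every $j$. Convexity and summation by parts now give

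$$\sum_j(x_j^{-2}-\lambda_j^{-2})\ge\sum_j2\lambda_j^{-3}(\lambda_j-x_j)\ge0,$$

because $\lambda_j^{-3}$ is positive and nonincreasing.

For a weight $t\ge0$ and a variable $Z>0$, Jensen's inequality gives

$$\big(\tilde{\mathbb E}[tZ]\big)^{-2}\le(\tilde{\mathbb E}t)^{-3}\,\tilde{\mathbb E}[tZ^{-2}].$$

Apply this to each $x_j$. Since $t_1+t_2\le1$ and $(b_1+p)^3\le b_1+7p$,

$$x_1^{-2}+x_2^{-2}\le p^{-3}\big(8\,\tilde{\mathbb E}b_1+O(\eta)\big),\qquad\sum_{j\ge3}x_j^{-2}\le(1+O(\eta))\,\tilde{\mathbb E}\sum_{j\ge3}\mu_j^{-2}.$$

Finally, $8b_1+b_1/8+3(e-b_1)\le\frac{65}8e$. With (13), this yields

$$\sum_j\lambda_j^{-2}\le d(1-\bar e)+\frac{65}{8}\,\bar e\,p^{-3}+O(\eta)(d+p^{-3}).$$

Substituting in (17) proves (7), since $p^{-3}/d=d^2/k^3$. □

## C EXTREMAL DISTRIBUTIONS AND THE THRESHOLD

*Proof of Theorem 4.* (a) Let $\xi$ be uniform on $\{\pm d^{-1/2}\}^d$. Then $h=1$, $\Sigma=I/d$ and $\|\xi_S\|=\sqrt p$. Thus $H_{k,C}\preceq I$ and $V_k\ge d$. Letting $C\downarrow1$ shows that $V_d=d$.

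(b) Let $\xi=\rho\theta$, where $\theta$ is the unit vector proportional to

$$(\pm1,\ \pm1,\ \pm\epsilon,\ \pm\epsilon^2,\dots,\pm\epsilon^2),\qquad0<\epsilon<1.$$

The signs are independent and fair, and $\rho$ is independent and uniform on $[\zeta,1]$. The matrix $\Sigma$ is diagonal with entries below $1/2$, so this law is admissible. Put $A=\mathbb EA_\theta$, which is diagonal and positive definite.

We have $J_C(x)\preceq J_0(x)+\mathbf 1_{\|x\|\le C}I/C$ and $\Pr(\rho\le t)\le t$. Therefore, for every $C$,

$$H_{k,C}\preceq hA+\frac{\sqrt p}{\min_j|\theta_j|}\,I.$$

For small $C$, we have $H_{k,C}=hA$. As $\zeta\to0$, $h\to\infty$, and hence $h^2V_k\to\operatorname{Tr}A^{-2}$.

The diagonal entries of $A$ are

$$A_{jj}=p^{-1/2}\,\mathbb E\Big[\mathbf 1_{j\in S}\frac{\|\theta_S\|^2-\theta_j^2}{\|\theta_S\|^3}\Big].$$

Let $\pi_3=\Pr(\{1,2,3\}\subseteq S)$, and split the expectation according to $S\cap\{1,2,3\}$. As $\epsilon\to0$,

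$$A_{11},A_{22}\to\frac{\pi_2}{2\sqrt p},\qquad A_{33}\to\frac{2\sqrt2(\pi_2-\pi_3)+\pi_3}{\sqrt p}\in\Big[\frac{\pi_2}{\sqrt p},\ \frac{2\sqrt2\,\pi_2}{\sqrt p}\Big].$$

Here the masks that miss both $1$ and $2$ contribute $O(\epsilon)$ to $A_{33}$. In the limit, these three entries contribute between $(4+4+\frac18)p/\pi_2^2$ and $9p/\pi_2^2$ to $\operatorname{Tr}A^{-2}$.

If $k\le d-3$, the masks that miss $\{1,2,3\}$ force $A_{jj}\to\infty$ for every $j\ge4$. Both claims now follow from $p^2/2\le\pi_2\le p^2$, by letting $\zeta\to0$ sufficiently fast as $\epsilon\to0$.

(c) Let $h_k=\mathbb E(\xi_1^2+\dots+\xi_k^2)^{-1/2}$, which is finite because the density is bounded. By sign and permutation invariance, $\Sigma=I/d$ and each $H_{k,C}$ is a multiple of $I$. The supremum of its trace over regular $C$ lies between $p^{-1/2}(k-1)h_k$ and $p^{-1/2}kh_k$. Hence $V_k\sim d/(ph_k^2)$.

With $\varphi(t)=\mathbb Ee^{-t\xi_1^2}$,

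$$h_k=\pi^{-1/2}\int_0^\infty t^{-1/2}\varphi(t)^k\,dt.$$

The bounded density gives $\varphi(t)=O(t^{-1/2})$, so the integral over $t>1$ is exponentially small in $k$. As $t\to0$, we have $1-\varphi(t)\sim ct^{\alpha/2}$. This follows from the tail $\Pr(|\xi_1|>x)\sim c'x^{-\alpha}$ when $\alpha<2$, and from finite variance when $\alpha=2$. Substituting $t=xk^{-2/\alpha}$ and using dominated convergence gives $h_k\sim c''k^{-1/\alpha}$. Thus

$$V_k/V_d\sim h_d^2/(ph_k^2)\to(1-r)^{2/\alpha-1}.\qquad\square$$

*Proof of Theorem 1.* Theorem 4(a), Theorem 4(b) and (5) give

$$\sup\frac{V_k}{V_d}\ge\max\Big\{1,\ \frac{d}{d+6}\cdot\frac{65\,d^2}{8\,k^3}\Big\}.$$

For the upper bound, let $k\ge10^5$. If $d/k^{6/5}\ge4$, apply (7), whose first two terms form a convex combination of $1$ and $65d^2/(8k^3)$. Otherwise $p>k^{-1/5}/4$, and (6) gives

$$\frac{V_k}{V_d}\le1+\frac{40}{kp^3}=1+O(k^{-2/5}).$$

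Together these bounds prove (3). □
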